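# A Single Cluster Hierarchy for All Node Ratings in Undirected Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent clusters of a network depend on its graph and on the ratings (sizes) of its nodes. We show that every connected, undirected, weighted graph on $n$ nodes has one cluster hierarchy that serves all ratings. For every choice of ratings and every $k$, the hierarchy can be cut into $O(k\log n)$ clusters whose Poincaré constant is within $O(\log^9 n)$ of that of the best $k$-cluster partition. For passive nodes with uniform per-unit bounds, this gives a reduced network with nonnegative edge weights. Its rating-weighted error is at most $O(\log^{4.5}n)$ times the square root of the best rank-$k$ error. The proof rests on a structure theorem for graphs: after Kron reduction onto a suitable $1-\epsilon$ fraction of its nodes, every such graph is spectrally equivalent to a tree network within a factor $O(\epsilon^{-2}\log^8 n)$. A factor $\Omega(\log n/\log\log n)$ is necessary in that theorem.

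## 1 Introduction

A group of nodes in a dynamical network is coherent when its members respond to disturbances in nearly the same way. Such a group can be replaced by one aggregate node, which is the basis of classical reduced models of power networks (Chow, 1982). Coherence arises from strong connectivity even when the nodes have different high-order dynamics (Min, Pates and Mallada, 2023).

Min and Mallada (2022) asked whether coherent groups can therefore be found by clustering the graph alone. They proved that this works for weighted stochastic block models, assuming a consistent clustering routine and bounds on the node dynamics that are common to all nodes. Common bounds make all nodes comparable in size. When ratings differ widely, no partition chosen from the graph alone can work, except the partition into single nodes (Section 5). This leaves the question: *How much of the coherent structure of a network is fixed by its graph?*

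In this paper we show that a connected undirected graph fixes a *hierarchy*, and the ratings only decide where to cut it. The price is a factor $O(\log n)$ in the number of clusters and a polylogarithmic factor in their quality (Theorem 3). We assume no block structure, no spectral gap, and no bound on the ratios of ratings or of edge weights. For passive nodes with per-unit bounds, the clusters yield a reduced network with an explicit error bound (Theorem 4). The main step is Theorem 1: seen from most of its nodes, every such graph is a tree network, up to a polylogarithmic factor in all quadratic forms at once.

Existing reduction methods choose clusters for one given system (Cheng, Kawano and Scherpen, 2017; Cheng and Scherpen, 2021). Guarantees for spectral partitioning and coarsening likewise concern one fixed set of node weights (Lee, Oveis Gharan and Trevisan, 2014; Loukas, 2019; Fornace and Lindsey, 2025; Sun, Zhang and Zhou, 2026). In Euclidean space, dyadic cubes serve broad classes of weights at once (Birman and Solomyak, 1967; Kerman and Sawyer, 1986). Our hierarchy is a substitute for these cubes on arbitrary graphs.

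Trees are known to approximate the cuts and flows of any graph (Räcke, 2002), and the distances on a large subset of any metric space (Bartal et al., 2005; Mendel and Naor, 2007). For Laplacian quadratic forms, tree approximations on all nodes lose polynomial factors (Maggs et al., 2005), and a cycle shows that they must. To our knowledge, it was not known that giving up a small fraction of the nodes removes this obstacle.

Our construction borrows three ideas:

- Entropy controls the distance between the laws of walks started at neighboring nodes (Benjamini et al., 2015).
- Random partitions can keep a point away from cell boundaries at all scales (Gupta, Hajiaghayi and Räcke, 2006; Mendel and Naor, 2007).
- A hierarchy can be built from the bottom up and then nested by common refinement (Li, Rao and Wang, 2025).

Section 2 gives the model and the algorithm. Section 3 presents the graph theorems, and Section 4 the error bound. Section 5 shows the limits of these results. Proofs are in the appendices.

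*Notation:* We write $V=\{1,\dots,n\}$ with $n\ge2$, and $\ell=\lceil\log_2(2n)\rceil$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\delta_x$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. Inequalities, squares and logarithms of vectors are entrywise, and $\nu(S)=\sum_{x\in S}\nu(x)$. The letters $C,C_0,c$ denote positive absolute constants.

## 2 Preliminaries

### 2.1 Network Model

Throughout, the graph is connected and undirected, with weights $w_{xy}\ge0$ and Laplacian $L$. Its energy and effective resistance are

$$
\mathcal E(u)=u^TLu=\sum_{\{x,y\}}w_{xy}(u_x-u_y)^2,\qquad
r(x,y)=\max_{\mathcal E(u)=1}(u_x-u_y)^2 .
$$

Node $x$ has a rational transfer function $g_x(s)$, and the coupling has a rational transfer function $f(s)$. As in Min and Mallada (2022), disturbances are mapped to outputs by

$$
T(s)=\big(\operatorname{diag}\{g_x^{-1}(s)\}+f(s)L\big)^{-1}.
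$$

We study $T$ on a set $\Omega\subset\mathbb C$ of frequencies, and put $F=\inf_\Omega|f|$.

Each node has a *rating* $m_x>0$, which bounds $|g_x^{-1}|$ on $\Omega$. Let $M=\operatorname{diag}\{m_x\}$, and let $0=\lambda_1(m)<\lambda_2(m)\le\dots\le\lambda_n(m)$ be the eigenvalues of $M^{-1}L$. Errors are measured by

$$
\|X\|_m=\|M^{1/2}XM^{1/2}\|.
$$

This is the gain from per-unit disturbances to outputs when each node counts in proportion to its rating.

### 2.2 Coherent Partitions and Hierarchies

For $S\subseteq V$, let $\operatorname{Var}_m(u;S)=\min_a\sum_{x\in S}m_x(u_x-a)^2$. For a partition $\mathcal P$, let $\operatorname{Var}_m(u;\mathcal P)$ be the sum over its clusters. The *Poincaré constant* of $\mathcal P$ is

$$
\tau(\mathcal P,m)=\max_{\mathcal E(u)=1}\operatorname{Var}_m(u;\mathcal P).
$$

It is the largest disagreement inside clusters that one unit of coupling energy can produce. For a single cluster it equals $1/\lambda_2(m)$. More generally, for $k<n$,

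$$
|\mathcal P|\le k\quad\Longrightarrow\quad\tau(\mathcal P,m)\ge1/\lambda_{k+1}(m). \tag{1}
$$

Indeed, the span of the first $k+1$ eigenvectors contains a nonzero vector with zero $m$-mean on every cluster.

A *hierarchy* is a rooted tree with leaf set $V$ in which each vertex has at most two children. A *cut* is a partition of $V$ obtained by deleting tree edges and grouping the nodes that remain connected.

A *tree network* $\mathcal T$ is a rooted tree whose leaves are nodes of $V$ and whose edges have positive conductances $c_{ab}$. A potential $\xi$ on its vertices has energy $\mathcal E^{\mathcal T}(\xi)=\sum c_{ab}(\xi_a-\xi_b)^2$. An edge of infinite conductance forces equal potentials and carries no energy. Adding such edges makes any tree network binary without changing its energy.

### 2.3 Our Algorithm

**Algorithm 1.** Fix an integer $1\le p\le\ell$.

1. *Build the hierarchy from $L$ alone.* Draw $p$ independent pairs $(\mathcal T_a,U_a)$ from Theorem 1 below, with $\epsilon=(2n)^{-1/p}$. Repeat until the sets $U_a$ cover $V$. Let $V_a=U_a\setminus\bigcup_{b<a}U_b$. Remove from $\mathcal T_a$ the branches with no leaf in $V_a$, and make it binary. Join the roots of the nonempty trees by any binary tree to obtain $\mathcal H$.

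2. *Cut it, given ratings $m$ and a tolerance $\theta$.* Call a subtree $B$ *coherent* if
$$\operatorname{Var}_m(\xi;B\cap V)\le\theta\,\mathcal E^B(\xi)\quad\text{for all potentials }\xi .$$
Treat each $\mathcal T_a$ separately. While its remaining part is not coherent, choose a deepest vertex whose remaining subtree $B$ is not coherent. Output the remaining subtrees of its children as clusters, and remove $B$. Finally, output what remains. Let $\mathcal P$ consist of the nonempty clusters, and let $P$ be its $0/1$ membership matrix.

3. *Build the reduced network.* With $h=\sqrt{p\theta F}$, set
$$
\hat g_S=\Big(\sum_{x\in S}g_x^{-1}\Big)^{-1},\qquad
\hat L=\frac1h\,P^T\big(M-M(M+hL)^{-1}M\big)P .
$$

**Result:** $\hat T(s)=P\big(\operatorname{diag}\{\hat g_S^{-1}(s)\}+f(s)\hat L\big)^{-1}P^T$.

The aggregate dynamics $\hat g_S$ are those of Min and Mallada (2022). The parameter $h$ plays the role of the lag time in Markov state models (Sarich, Noé and Schütte, 2010).

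## 3 Network Reduction via Tree Approximation

### 3.1 Tree Approximation of the Laplacian

For $U\subseteq V$ and $v\in\mathbb R^U$, define the Kron reductions

$$
\mathcal E_U(v)=\min\{\mathcal E(u):u|_U=v\},\qquad
\mathcal E_U^{\mathcal T}(v)=\min\{\mathcal E^{\mathcal T}(\xi):\xi|_U=v\}.
$$

**Theorem 1.** *For every connected undirected weighted graph and every $\epsilon\in(0,1)$, there are a random tree network $\mathcal T$ with leaf set $V$ and a random set $U\subseteq V$ with the following properties. Each node lies in $U$ with probability at least $1-\epsilon$. For every outcome,*

$$
\mathcal E_U^{\mathcal T}(v)\ \le\ \mathcal E_U(v)\ \le\ C_0\,\epsilon^{-2}\ell^8\,\mathcal E_U^{\mathcal T}(v)\qquad\text{for all }v\in\mathbb R^U . \tag{2}
$$

*The pair can be sampled with a number of real operations polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest positive edge weight.*

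The proof is in Appendix A. By minimizing over the remaining coordinates, (2) also holds for every subset of $U$.

The construction uses random walks that stop at node $x$ at rate $\kappa(x)$. Nodes are grouped when walks started from them stop at similar places. The stopping distribution can change abruptly at a bottleneck, and its entropy records where this happens. We use that entropy to define the next, coarser stopping rate.

Precisely, let $\sigma_j=25n\,2^{-j}\max_xL_{xx}$, and let $J$ be the least integer with $\sigma_J\max r\le1/2$. Start with $\kappa_0=(\sigma_0/n)\mathbf 1$, and define

$$
\begin{gathered}
K_j=\operatorname{diag}\kappa_j,\qquad \Gamma_j=(L+K_j)^{-1},\qquad R_j=\Gamma_jK_j,\\
H_j(x)=-\sum_zR_j(x,z)\ln R_j(x,z),\\
\kappa_{j+1}=\frac{1}{4\ell}(L+K_j)H_j+\frac{\sigma_{j+1}}{2n}\mathbf 1 .
\end{gathered}\tag{3}
$$

We will see that $\kappa_j>0$, so the rows of $R_j$ are positive probability vectors. They are distinct because $R_j$ is invertible. Hence their Hellinger distances form a metric:

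$$
d_j(x,y)=\big\|\sqrt{R_j(x,\cdot)}-\sqrt{R_j(y,\cdot)}\big\| .
$$

For $j<J$, draw a partition $\mathcal P_j$ into sets of $d_j$-diameter at most $1/2$, as in Lemma 9. Put $\mathcal P_J=\{V\}$. Let $\mathcal Q_j$ be the common refinement of $\mathcal P_j,\dots,\mathcal P_J$, and let $\nu_j=\sum_{i=j}^J\kappa_i$.

The vertices of $\mathcal T$ are the pairs $(j,S)$ with $S\in\mathcal Q_j$. For $j<J$, join $(j,S)$ to the cell containing it at level $j+1$, with conductance $\nu_{j+1}(S)/(3000\ell^2)$. Finally, with $\mathcal P_j(x)$ denoting the cell of $x$, put

$$
t=\frac{\epsilon}{160\ell^2},\qquad
U=\{x:\ d_j(x,V\setminus\mathcal P_j(x))\ge t\ \text{ for all }j<J\}. \tag{4}
$$

Distance to the empty set is infinite.

Theorem 1 extends the equivalence between Euclidean and tree capacities (Pemantle and Peres, 1995) to all finite graphs, up to logarithms. For a ground node $o$, let $\operatorname{cap}(A)=\min\{\mathcal E(u):u|_A=1,\ u_o=0\}$.

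**Corollary 2.** *For every connected undirected weighted graph and ground node $o$, there is a weighted tree $\mathcal T$ whose vertices include $V$ such that*

$$\ell^{-1}\operatorname{cap}_{\mathcal T}(A)\le\operatorname{cap}(A)\le C\ell^8\operatorname{cap}_{\mathcal T}(A)\qquad\text{for all }A\subseteq V\setminus\{o\}.$$

### 3.2 One Hierarchy for All Ratings

Ratings do not appear in (2). This is why Step 1 can be completed before they are known.

**Theorem 3.** *Let $\mathcal H$ be any output of Step 1 on a connected undirected weighted graph, and put $\beta=C_0(2n)^{2/p}\ell^8$. For every $m\in(0,\infty)^n$ and every $1\le k<n$, Step 2 with $\theta=\beta/\lambda_{k+1}(m)$ returns a cut $\mathcal P$ of $\mathcal H$ with*

$$
|\mathcal P|\le p(2k-1),\qquad
\tau(\mathcal P,m)\le\frac{p\beta}{\lambda_{k+1}(m)}\le p\beta\min_{|\mathcal P'|\le k}\tau(\mathcal P',m).
$$

*Step 1 needs at most two rounds in expectation.*

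Corollary 2 and Theorem 3 are proved in Appendix B. Taking $p=\ell$ gives $O(k\log n)$ clusters and a factor $O(\log^9n)$. A fixed $p$ gives $O(k)$ clusters and a factor $O(n^{2/p}\log^8n)$. Every node is covered, and the ratings may be chosen after $\mathcal H$ is revealed.

## 4 Performance Analysis

**Assumption 1.** The coupling satisfies $F>0$, and $f$ is finite with $\operatorname{Re}f\ge0$ on $\Omega$. There is $\gamma\ge1$ such that

$$
|g_x^{-1}(s)|\le m_x\le\gamma\operatorname{Re}g_x^{-1}(s)\qquad\text{for all }x\in V,\ s\in\Omega .
$$

This is a per-unit condition: it is unchanged when any node is rescaled together with its rating. At a single frequency we may take $m_x=|g_x^{-1}(s)|$. The condition on the nodes then only keeps the phases of the $g_x$ uniformly inside $(-\pi/2,\pi/2)$.

Our benchmark is the least error of any rank-$k$ model, whether or not it is a network:

$$
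\mathrm{opt}_k=\sup_{s\in\Omega}\ \min_{\operatorname{rank}X\le k}\|T(s)-X\|_m .
$$

**Theorem 4.** *Let $\mathcal H$, $\beta$, $k$ and $\theta$ be as in Theorem 3. For all dynamics and ratings satisfying Assumption 1, Algorithm 1 returns a model with the following properties.*

1. *The matrix $\hat L$ is the Laplacian of a graph with nonnegative weights on at most $p(2k-1)$ nodes.*
2. *If $\operatorname{Re}f\ge0$ and $m_x\le\gamma\operatorname{Re}g_x^{-1}$ hold throughout the open right half-plane, then $\|T\|_m\le\gamma$ and $\|\hat T\|_m\le\gamma$ there.*
3. *The error satisfies*
$$
\sup_{s\in\Omega}\|T(s)-\hat T(s)\|_m\le
\min\left\{12\gamma^2\sqrt{\frac{p\beta}{F\lambda_{k+1}(m)}},\ \ 17\gamma^2\sqrt{p\beta\,\mathrm{opt}_k}\right\}.
$$

*Proof sketch.* Passivity bounds the coupling energy of every response. Theorem 3 then shows that the response is almost constant on clusters. The reduced Laplacian is the compression of a smoothed version of $L$, and $h$ balances the smoothing error against the error from jumps between clusters. Appendix C gives the full proof.

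With $p=\ell$, the error is $O(\gamma^2\log^{4.5}n\,\sqrt{\mathrm{opt}_k})$. The node assumptions of Min and Mallada (2022) correspond to equal ratings. In their block model, $\lambda_{k+1}$ grows linearly in $n$ with high probability. There we obtain error $O(n^{-1/2}\log^{4.5}n)$ without their consistency assumption, although with $O(k\log n)$ clusters in place of $k$.

## 5 Examples

In the first two examples, $n\ge3$, $f=1$, $g_x^{-1}(s)=m_x(s+1)$ and $\Omega=\{0\}$, so $\gamma=1$. All but two nodes have rating $\eta\to0$. Testing on vectors that vanish at those two nodes gives $\lambda_3(m)=\Omega(1/\eta)$, and hence $\mathrm{opt}_2=O(\eta)$.

*A fixed partition is not enough.* Suppose that distinct nodes $x,y$ share a cluster, and give both the rating $1/\eta$. Let $v=(\delta_x-\delta_y)/\sqrt2$. Then $P^TM^{1/2}v=0$, while Jensen's inequality gives

$$v^TM^{1/2}T(0)M^{1/2}v\ge(1+\eta\,v^TLv)^{-1}\to1.$$

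Every model of the form $P(\cdot)P^T$ therefore has error at least $1-o(1)$.

*The square root is necessary.* Take a path whose two endpoints have rating one. The response to an input at one endpoint tends to a vector with $n$ distinct entries. Every cluster model with fewer than $n$ clusters therefore has error $\Omega(\sqrt\eta)$.

The last example, proved in Appendix D, shows that Theorem 1 needs both an exceptional set and a growing factor.

**Proposition 5.** *Suppose that a tree network satisfies $\mathcal E_U^{\mathcal T}\le\mathcal E_U\le\beta\mathcal E_U^{\mathcal T}$. There are arbitrarily large cycles on which $U=V$ forces $\beta\ge cn$. There are arbitrarily large unweighted graphs on which $|U|\ge n/2$ forces $\beta\ge c\log n/\log\log n$.*

## 6 Conclusion

A connected undirected graph determines a hierarchy that contains near-optimal coherent clusters for all ratings, up to polylogarithmic factors. Under per-unit passivity bounds, it can be reused when the node dynamics or the frequencies of interest change. Our constants are large and the powers of $\log n$ are not optimized. We do not know the optimal power in Theorem 1, or whether $O(k)$ clusters suffice for a polylogarithmic factor in Theorem 3.

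## References

- Y. Bartal, N. Linial, M. Mendel and A. Naor. On metric Ramsey-type phenomena. *Ann. of Math.*, 2005.
- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.
- G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
- X. Cheng, Y. Kawano and J. Scherpen. Reduction of second-order network systems with structure preservation. arXiv:1706.01751, 2017.
- X. Cheng and J. Scherpen. Model reduction methods for complex network systems. *Annu. Rev. Control Robot. Auton. Syst.*, 2021.
- J. Chow, editor. *Time-Scale Modeling of Dynamic Networks with Applications to Power Systems*. Springer, 1982.
- M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.
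- A. Gupta, M. Hajiaghayi and H. Räcke. Oblivious network design. *SODA*, 2006.
- A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 2004.
- J. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014.
- J. Li, S. Rao and D. Wang. Congestion-approximators from the bottom up. *SODA*, 2025.
- A. Loukas. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.
- B. Maggs, G. Miller, O. Parekh, R. Ravi and S. Woo. Finding effective support-tree preconditioners. *SPAA*, 2005.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
- H. Min and E. Mallada. Learning coherent clusters in weakly-connected network systems. arXiv:2211.15301, 2022.
- H. Min, R. Pates and E. Mallada. A frequency domain analysis of slow coherency in networked systems. arXiv:2302.08438, 2023.
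- R. Pemantle and Y. Peres. Galton–Watson trees with the same mean have the same polar sets. *Ann. Probab.*, 1995.
- Y. Rabinovich and R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete Comput. Geom.*, 1998.
- H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.
- M. Sarich, F. Noé and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.*, 2010.
- H. Sun, Y. Zhang and Y. Zhou. Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008, 2026.

## Appendix A. Proof of Theorem 1

### A.1 Auxiliary Lemmas

Lemmas 6–8 are proved in Appendix A.3. The first collects the properties of the recursion (3).

**Lemma 6.** *For $0\le j\le J$:*

*(a) $\kappa_j\ge\frac{\sigma_j}{2n}\mathbf 1$ and $\kappa_j(V)\le\sigma_j$;*

*(b) $\sum_yw_{xy}d_j(x,y)^2\le4\ell\,\kappa_{j+1}(x)$ for every $x$;*

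*(c) $\Gamma_j\nu_j\le2\ell\,\mathbf 1$.*

The second turns a bound such as (c) into a Poincaré inequality.

**Lemma 7.** *Let $\nu>0$ satisfy $\Gamma_j\nu\le A\mathbf 1$. If all cells of a partition $\mathcal Q$ have $d_j$-diameter at most $1/2$, then $\operatorname{Var}_\nu(u;\mathcal Q)\le12A\,\mathcal E(u)$ for all $u$.*

The third compares $d_j$ with resistance. It makes our bounds independent of the number of levels.

**Lemma 8.** *For all $x,y$ and $u$:*

*(a) $|u_x-u_y|\le\frac12r(x,y)\|Lu\|_1$;*

*(b) $d_j(x,y)\le\sigma_jr(x,y)$;*

*(c) if $d_j(x,y)\le1/2$, then $r(x,y)\le24n/\sigma_j$.*

The last is Lemma 3.1 of Mendel and Naor (2007), with diameter bound $1/2$. It concerns the partition of Calinescu, Karloff and Rabani (2005).

**Lemma 9.** *In a finite metric space, choose a uniform radius in $[1/8,1/4]$ and a uniform ordering of the points. Assign each point to the first point within that radius. The resulting partition $\mathcal P$ has cells of diameter at most $1/2$. For $0<t\le1/16$, the closed balls satisfy*

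$$
\Pr[B(x,t)\subseteq\mathcal P(x)]\ge\left(\frac{|B(x,1/16)|}{|B(x,1/2)|}\right)^{32t}.
$$

### A.2 Proof of Theorem 1

Distinct nodes have $r(x,y)\ge1/L_{xx}>24n/\sigma_0$. By Lemma 8(c), $\mathcal Q_0$ consists of singletons, so the leaves of $\mathcal T$ are the nodes of $V$. By Lemma 8(b), $V$ has $d_J$-diameter at most $1/2$. Thus the cells of $\mathcal Q_j$ have $d_j$-diameter at most $1/2$ at every level. The operation count follows because $J=O(\log(nw_{\max}/w_{\min}))$.

**Step 1: most nodes are kept.** Let $B_j$ denote balls in $d_j$, and put $q=\ell+8\le5\ell$. Since $2^q\ge512n$, Lemma 8(b,c) gives

$$B_j(x,1/2)\subseteq B_{j+q}(x,1/16)\qquad\text{whenever }j+q\le J.$$

By Lemma 9 and $1-e^{-a}\le a$,

$$
\Pr[x\notin U]\le32t\sum_{j<J}\big(\ln|B_j(x,1/2)|-\ln|B_j(x,1/16)|\big)\le32tq\ln n\le\epsilon .
$$

Here each positive term, except the last $q$, is at most the term subtracted $q$ levels later.

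**Step 2: from graph potentials to tree potentials.** Given $u$, let $\xi_{j,S}$ be its $\nu_j$-mean on $S$. Then $\xi=u$ on the leaves. Put $W_j(u)=\operatorname{Var}_{\nu_j}(u;\mathcal Q_j)$. If $S'$ is the parent of $S$, then

$$
\nu_{j+1}(S)(\xi_{j,S}-\xi_{j+1,S'})^2\le2\sum_{x\in S}\nu_{j+1}(x)\big[(u_x-\xi_{j,S})^2+(u_x-\xi_{j+1,S'})^2\big].
$$

Since $\nu_{j+1}\le\nu_j$, summation gives

$$
3000\ell^2\,\mathcal E^{\mathcal T}(\xi)\le4\sum_{j=0}^JW_j(u). \tag{5}
$$

We have three bounds on $W_j$:

$$
W_j(u)\le\frac{288n^3}{\sigma_j}\|Lu\|^2,\qquad W_j(u)\le24\ell\,\mathcal E(u),\qquad W_j(u)\le2\sigma_j\|u\|^2 .
$$

The second follows from Lemmas 6(c) and 7. The third follows from $\nu_j(V)\le2\sigma_j$. For the first, use also that $u$ varies by at most $(12n/\sigma_j)\sqrt n\,\|Lu\|$ on each cell, by Lemma 8(a,c).

Expand $u$ in an orthonormal eigenbasis of $L$, with eigenvalues $\mu_i$ and coefficients $\hat u_i$. For each $j$, split $u$ into three parts according to whether $\mu_i/\sigma_j$ is at most $n^{-3}$, between $n^{-3}$ and $1$, or at least $1$. Since $\sqrt{W_j}$ is a seminorm, the three bounds give

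$$
W_j(u)\le3\sum_i\mu_i\hat u_i^2\,\chi(\mu_i/\sigma_j),\qquad
\chi(a)=\begin{cases}288n^3a,&a\le n^{-3},\\24\ell,&n^{-3}<a<1,\\2/a,&a\ge1.\end{cases}
$$

For fixed $i$, the middle range contains at most $3\ell$ levels, and the outer ranges give geometric series. So $\sum_j\chi(\mu_i/\sigma_j)\le576+72\ell^2+4\le217\ell^2$. As $12\cdot217<3000$, (5) gives $\mathcal E^{\mathcal T}(\xi)\le\mathcal E(u)$. Applying this to the minimizing extension of $v$ proves the first inequality in (2).

**Step 3: from tree potentials to graph potentials.** For $j<J$, define

$$
\phi_j(x)=\min\Big\{1,\ \frac1t\min_{j\le i<J}d_i(x,V\setminus\mathcal P_i(x))\Big\},\qquad
\rho_j(x,y)=\max_{j\le i<J}d_i(x,y).
$$

By (4), $\phi_j=1$ on $U$. If $x,y$ share a cell of $\mathcal Q_j$, then $|\phi_j(x)-\phi_j(y)|\le\rho_j(x,y)/t$. Otherwise some $\mathcal P_i$ with $j\le i<J$ separates them, and both $\phi_j(x)$ and $\phi_j(y)$ are at most $\rho_j(x,y)/t$.

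Given any tree potential $\xi$, put

$$
a_j(x)=\xi_{j,\mathcal Q_j(x)}-\xi_{j+1,\mathcal Q_{j+1}(x)},\qquad u_j=\phi_ja_j,\qquad u=\xi_{J,V}\mathbf 1+\sum_{j<J}u_j .
$$

The sum telescopes on $U$, so $u=\xi$ there. Let $E_j=\sum_x\nu_{j+1}(x)a_j(x)^2$ and $E=\sum_jE_j=3000\ell^2\mathcal E^{\mathcal T}(\xi)$.

Since $a_j$ is constant on the cells of $\mathcal Q_j$, both cases above give

$$
|u_j(x)-u_j(y)|\le\frac{\rho_j(x,y)}t\big(|a_j(x)|+|a_j(y)|\big). \tag{6}
$$

Lemma 6(b) implies $\sum_yw_{xy}\rho_j(x,y)^2\le4\ell\,\nu_{j+1}(x)$. Hence

$$
\mathcal E(u_j)\le\frac2{t^2}\sum_xa_j(x)^2\sum_yw_{xy}\rho_j(x,y)^2\le\frac{8\ell}{t^2}E_j. \tag{7}
$$

It remains to add the levels. Fix an edge $\{x,y\}$ of weight $w$. Since $r(x,y)\le1/w$, Lemma 8(b) gives $\rho_j(x,y)\le\min\{2,\sigma_j/w\}$. Lemma 6(a) gives $|a_j|\le\sqrt{4nE/\sigma_j}$. By (6),

$$
\sqrt w\,|u_j(x)-u_j(y)|\le\frac{8\sqrt{nE}}t\min\Big\{\sqrt{w/\sigma_j},\sqrt{\sigma_j/w}\Big\}.
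$$

Over the levels with $\sigma_j/w\notin[n^{-3},n^3]$, these terms sum to at most $C\sqrt E/(tn)$. At most $6\ell$ levels remain, and we apply Cauchy–Schwarz to them. Summing over at most $n^2$ edges and using (7),

$$
\mathcal E(u)\le12\ell\sum_j\mathcal E(u_j)+\frac{CE}{t^2}\le\frac{C\ell^2E}{t^2}\le C_0\epsilon^{-2}\ell^8\,\mathcal E^{\mathcal T}(\xi),
$$

for a suitable $C_0\ge1$. Minimizing over $\xi$ with $\xi|_U=v$ proves the second inequality in (2). ∎

### A.3 Proofs of Auxiliary Lemmas

When $\kappa_j>0$, the matrix $L+K_j$ is an irreducible nonsingular M-matrix. So $\Gamma_j$ has positive entries, and $\Gamma_j\kappa_j=\mathbf 1$. We omit the index $j$ when only one level is involved.

*Proof of Lemma 6.* Part (a) holds for $j=0$. Assume it at level $j$. Row $x$ of the identity $(L+K)R=K$ reads

$$
(L_{xx}+\kappa(x))R(x,\cdot)=\sum_yw_{xy}R(y,\cdot)+\kappa(x)\delta_x^T .
$$

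Take the inner product with $-\ln R(x,\cdot)$. With $D$ denoting relative entropy, we get

$$
[(L+K)H](x)=\sum_yw_{xy}D\big(R(y,\cdot)\,\|\,R(x,\cdot)\big)-\kappa(x)\ln R(x,x)\ \ge\ \sum_yw_{xy}d(x,y)^2 .
$$

The last step uses $D(a\|b)\ge-2\ln\sum_z\sqrt{a_zb_z}\ge\|\sqrt a-\sqrt b\|^2$. This proves (b), and also the lower bound in (a) at level $j+1$. Since $0\le H\le\ell$ and $\mathbf 1^TL=0$,

$$
\kappa_{j+1}(V)=\frac{\kappa_j^TH_j}{4\ell}+\frac{\sigma_{j+1}}2\le\sigma_{j+1}.
$$

This completes the induction.

For (c), fix $j$. We claim that $\Gamma_j\kappa_i\le\mathbf 1$ for all $i\ge j$. Equality holds for $i=j$. If the claim holds for $i$, then

$$
\Gamma_j(L+K_i)H_i=H_i+\Gamma_j(K_i-K_j)H_i\le\ell\,\mathbf 1+\ell\,\Gamma_j\kappa_i\le2\ell\,\mathbf 1 .
$$

Also $\frac{\sigma_{i+1}}{2n}\mathbf 1\le\kappa_i/2$. By (3), $\Gamma_j\kappa_{i+1}\le\frac12\mathbf 1+\frac12\mathbf 1$, which proves the claim.

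Part (a) further gives $\kappa_i\le\sigma_i\mathbf 1\le2^{\ell+j-i}\kappa_j$. Thus every entry of $\Gamma_j\nu_j$ is at most

$$\sum_{i\ge j}\min\{1,2^{\ell+j-i}\}\le\ell+2\le2\ell. \qquad∎$$

*Proof of Lemma 7.* Put $\bar u=Ru$, $q=u-\bar u=\Gamma Lu$ and $\zeta=R(u^2)-\bar u^2$. Then

$$
\Delta(x):=\sum_zR(x,z)(u_x-u_z)^2=q_x^2+\zeta_x .
$$

We first show that

$$
\nu^T\Delta\le3A\,\mathcal E(u). \tag{8}
$$

The nonnegative matrix $\Gamma\operatorname{diag}\nu$ has row sums at most $A$, and so has spectral radius at most $A$. Therefore $\operatorname{diag}\nu\preceq A(L+K)$, and

$$\nu^Tq^2\le A\,u^TL\Gamma Lu\le A\,\mathcal E(u).$$

Next, $L\bar u=Kq$ and $[L(\bar u^2)](x)=2\bar u_x[L\bar u](x)-\sum_yw_{xy}(\bar u_x-\bar u_y)^2$. These identities give $(L+K)\zeta=b$, where

$$
b_x=\kappa(x)q_x^2+\sum_yw_{xy}(\bar u_x-\bar u_y)^2\ge0 .
$$

The vector $\bar u$ minimizes $\mathcal E(v)+(u-v)^TK(u-v)$ over $v$. Comparing with $v=u$ shows that $\mathbf 1^Tb=q^TKq+2\mathcal E(\bar u)\le2\mathcal E(u)$. Hence $\nu^T\zeta=(\Gamma\nu)^Tb\le2A\,\mathcal E(u)$, which proves (8).

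Total variation distance is at most $d$. So if $d(x,y)\le1/2$, the weights $\min\{R(x,z),R(y,z)\}$ sum to at least $1/2$. Summing $(u_x-u_y)^2\le2(u_x-u_z)^2+2(u_y-u_z)^2$ against them gives

$$
(u_x-u_y)^2\le4\big(\Delta(x)+\Delta(y)\big). \tag{9}
$$

For each cell $S$, it follows that

$$
\operatorname{Var}_\nu(u;S)=\frac1{2\nu(S)}\sum_{x,y\in S}\nu(x)\nu(y)(u_x-u_y)^2\le4\sum_{x\in S}\nu(x)\Delta(x).
$$

Sum over the cells and apply (8). ∎

*Proof of Lemma 8.* Assume $x\ne y$.

(a) Let $L\psi=\delta_x-\delta_y$. By the maximum principle, $\psi$ takes values in an interval of length $\psi_x-\psi_y=r(x,y)$. Center this interval at zero, and use $u_x-u_y=\psi^TLu$.

(b) Fix $z$ and let $v=R(\cdot,z)$. Then $v>0$ and $(L+K)v\ge0$. Since $\ln a\ge1-1/a$,

$$
[L\ln v](x')\ge[Lv](x')/v_{x'}\ge-\kappa(x')\qquad\text{for all }x'.
$$

The entries of $L\ln v$ sum to zero, so $\|L\ln v\|_1\le2\sigma_j$. By (a), $|\ln v_x-\ln v_y|\le\sigma_jr(x,y)$. The mean value theorem gives

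$$(\sqrt{v_x}-\sqrt{v_y})^2\le\tfrac14\sigma_j^2r(x,y)^2(v_x+v_y).$$

Now sum over $z$.

(c) Apply (8) with $\nu=\kappa_j$ and $A=1$. By (9) and Lemma 6(a),

$$(u_x-u_y)^2\le\frac{8n}{\sigma_j}\kappa_j^T\Delta\le\frac{24n}{\sigma_j}\mathcal E(u). \qquad∎$$

## Appendix B. Proof of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Draw $\ell$ independent pairs from Theorem 1 with $\epsilon=1/4$. Each $U_a$ contains both $x$ and $o$ with probability at least $1/2$. Since $n2^{-\ell}<1$, some outcome lets us partition $V\setminus\{o\}$ into at most $\ell$ nonempty sets $V_a$ with $V_a\cup\{o\}\subseteq U_a$.

Prune $\mathcal T_a$ to the leaves $V_a\cup\{o\}$, and glue these trees at $o$. Then $\operatorname{cap}_{\mathcal T}(A)=\sum_a\operatorname{cap}_{\mathcal T_a}(A\cap V_a)$. Capacity is monotone and subadditive, so

$$\max_a\operatorname{cap}(A\cap V_a)\le\operatorname{cap}(A)\le\sum_a\operatorname{cap}(A\cap V_a).$$

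Apply (2) to each term. ∎

*Proof of Theorem 3.* A given node is missed by all $p$ sets with probability at most $\epsilon^p=1/(2n)$. So each round of Step 1 succeeds with probability at least $1/2$. Pruning and binarizing do not change $\mathcal E^{\mathcal T_a}_{V_a}$. Hence (2) holds on each $V_a$ with factor $\beta$.

*Poincaré constant.* The subtrees output by Step 2 are disjoint. They are coherent, because the procedure always chooses a deepest vertex that fails the test. Extend $u|_{V_a}$ to a potential of minimum energy on $\mathcal T_a$, and sum the coherence inequalities. This gives

$$
\operatorname{Var}_m(u;\mathcal P)\le\theta\sum_a\mathcal E^{\mathcal T_a}_{V_a}(u|_{V_a})\le p\theta\,\mathcal E(u).
$$

The comparison with the best partition follows from (1).

*Number of clusters.* Suppose that subtrees $B_1,\dots,B_N$ are removed from a nonempty $\mathcal T_a$. That tree then yields at most $2N+1$ clusters. Each $B_i$ carries a potential $\xi_i$ with

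$$\operatorname{Var}_m(\xi_i;B_i\cap V)>\theta\,\mathcal E^{B_i}(\xi_i).$$

Because $\mathcal T_a$ is a tree, $\xi_i$ extends so that it is constant across every edge outside $B_i$. In particular, it is constant on each of the other removed subtrees.

Let $\xi=\alpha_0+\sum_i\alpha_i\xi_i$. If some $\alpha_i$ with $i\ge1$ is nonzero, then

$$
\sum_{x\in V_a}m_x\xi_x^2\ge\sum_i\alpha_i^2\operatorname{Var}_m(\xi_i;B_i\cap V)>\theta\sum_i\alpha_i^2\mathcal E^{B_i}(\xi_i)=\theta\,\mathcal E^{\mathcal T_a}(\xi).
$$

The strict inequality between the two ends also holds when only $\alpha_0$ is nonzero. So the restrictions $\xi|_{V_a}$ form a space of dimension $N+1$.

Extend them to $V$ with minimum graph energy, which is a linear operation. By (2), every nonzero extension $u$ satisfies

$$\mathcal E(u)\le\beta\,\mathcal E^{\mathcal T_a}(\xi)<(\beta/\theta)\,u^TMu.$$

The min–max principle gives $\lambda_{N+1}(m)<\beta/\theta=\lambda_{k+1}(m)$. Hence $N\le k-1$, and each tree yields at most $2k-1$ clusters. ∎

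## Appendix C. Proof of Theorem 4

The matrix $(M+hL)^{-1}$ is entrywise nonnegative, and $(M+hL)^{-1}M\mathbf 1=\mathbf 1$. So $M-M(M+hL)^{-1}M$ is symmetric, has zero row sums, and has nonpositive off-diagonal entries. Summing over clusters preserves these properties. This proves item 1.

Fix $s$, and put $\tau=p\theta$. Define

$$
Y=\operatorname{diag}\{g_x^{-1}(s)/m_x\},\quad\mathcal L=M^{-1/2}LM^{-1/2},\quad Z=(I+h\mathcal L)^{-1},\quad\mathcal L_h=\frac{I-Z}h=\mathcal LZ .
$$

Let $Q$ be a real matrix whose columns are an orthonormal basis of the range of $M^{1/2}P$. Put $\Pi=QQ^T$ and $\Pi^\perp=I-\Pi$. Theorem 3 says that $\Pi^\perp\preceq\tau\mathcal L$. The normalized transfer matrices are

$$
X=M^{1/2}TM^{1/2}=(Y+f\mathcal L)^{-1},\qquad
\hat X=M^{1/2}\hat TM^{1/2}=Q\big(Q^T(Y+f\mathcal L_h)Q\big)^{-1}Q^T .
$$

Both inverted matrices have Hermitian part at least $I/\gamma$. So $\|X\|,\|\hat X\|\le\gamma$, which proves item 2.

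For $s\in\Omega$ we also have $\|Y\|\le1$. The identities $f\mathcal LX=I-YX$ and $\Pi f\mathcal L_h\hat X=\Pi-\Pi Y\hat X$ give

$$
\|f\mathcal LX\|,\ \|\Pi f\mathcal L_h\hat X\|\le2\gamma,\qquad\text{and hence}\qquad
\|\mathcal L^{1/2}X\|^2,\ \|\mathcal L_h^{1/2}\hat X\|^2\le\frac{2\gamma^2}{|f|}.
$$

Moreover, $\Pi^\perp\mathcal L_h\hat X=-\Pi^\perp Z\hat X/h$ and $Z\Pi^\perp Z\preceq\tau Z\mathcal LZ\preceq\tau\mathcal L_h$. Therefore

$$
\|\Pi^\perp X\|\le\gamma\sqrt{2\tau/|f|},\qquad\|\Pi^\perp f\mathcal L_h\hat X\|\le\frac\gamma h\sqrt{2\tau|f|}.
$$

Now expand $\hat X=\hat X(Y+f\mathcal L)X$, using $\mathcal L=\mathcal L_h+h\mathcal L_h\mathcal L$ and $\hat X(Y+f\mathcal L_h)\Pi=\Pi$. This yields

$$
X-\hat X=(I-\hat XY)\Pi^\perp X-(\hat Xf\mathcal L_h\Pi^\perp)(\Pi^\perp X)-h(\hat Xf\mathcal L_h)(\mathcal LX).
$$

Since $\hat X^T=\hat X$, the preceding bounds apply to the transposed factors. With $|f|\ge F$ and $h=\sqrt{\tau F}$, we obtain

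$$
\|X-\hat X\|\le\gamma^2\left(4\sqrt{\frac{2\tau}{|f|}}+\frac{2\tau}h+\frac{4h}{|f|}\right)\le12\gamma^2\sqrt{\frac\tau F}.
$$

This is the first bound in item 3.

On the span of the first $k+1$ eigenvectors of $\mathcal L$, we have $\|X^{-1}v\|\le(1+|f|\lambda_{k+1}(m))\|v\|$. So the $(k+1)$-th largest singular value of $X$ is at least $(1+|f|\lambda_{k+1}(m))^{-1}$, and

$$
\mathrm{opt}_k\ge\big(1+F\lambda_{k+1}(m)\big)^{-1}.
$$

If $F\lambda_{k+1}(m)\ge1$, the second bound follows from the first, because $12\sqrt2<17$. Otherwise $\mathrm{opt}_k>1/2$, and it follows from $\|X-\hat X\|\le2\gamma$. ∎

## Appendix D. Proof of Proposition 5

We apply the cycle obstruction of Rabinovich and Raz (1998) at every scale of a diamond-type graph (Gupta et al., 2004).

Let $b\ge6$ be a multiple of three. Let $G_0$ be a unit edge. Form $G_j$ by joining two terminals with two parallel strings, each made of $b$ copies of $G_{j-1}$. The resistance between the terminals of $G_j$ is $r_j=(b/2)^j$. By induction, every node of $G_j$ is within resistance $2r_{j-1}+r_j\le2r_j$ of each terminal.

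Work in $G_N$, and fix a copy of $G_j$ with $j\ge1$. It is a ring of $2b$ copies of $G_{j-1}$, which we call blocks. Nodes in consecutive blocks are within resistance $4r_{j-1}$.

The rest of $G_N$ acts on this copy as a resistor of at least $(b-1)r_j$ between its terminals. It therefore lowers resistances inside the copy by at most a factor of two. By shorting the two blocks concerned, we see that nodes in blocks at ring distance $a$ have resistance at least $(a-1)r_{j-1}/4$.

The hypothesis gives $r\le r_{\mathcal T}\le\beta r$ on $U$, where $r_{\mathcal T}$ is the resistance along tree paths. Suppose that every block contains a node of $U$, and call these nodes $x_1,\dots,x_{2b}$ in ring order. Take three equally spaced indices, and let $o$ be the median of the corresponding nodes in the tree.

Along each of the three arcs between these indices, the tree paths from $x_i$ to $x_{i+1}$ form a walk that passes through $o$. So each arc contains an index $i$ with $r_{\mathcal T}(x_i,o)\le2\beta r_{j-1}$. Two of these three indices have ring distance at least $b/3$. Hence $(b/3-1)/4\le4\beta$, which gives $\beta\ge b/96$. Taking $N=1$ and $U=V$ proves the claim for cycles.

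Now suppose $\beta<b/96$. Then every copy of every $G_j$ with $j\ge1$ has a block that misses $U$. By induction, at most $(2b-1)^N$ edges touch $U$. All degrees are at least two, so $|U|\le(2b-1)^N$.

The number of nodes satisfies $(1-1/b)(2b)^N\le n\le(2b)^N$. For $N=4b$, we get $|U|\le e^{-2}(2b)^N<n/2$. Thus $|U|\ge n/2$ forces $\beta\ge b/96\ge c\log n/\log\log n$. ∎
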